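\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\title{\bf Roll the Dice, Then Ask: \\ The Asymptotically Exact Distortion of One-Sided Matching \\ and the Role of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In One-Sided Matching, a mechanism sees how $n$ agents rank $n$ items and learns a few of their values through queries. Its \emph{distortion} is the worst-case ratio between the optimal social welfare and the expected welfare it obtains. Amanatidis, Birmpas, Filos-Ratsikas and Voudouris achieved distortion $O(\sqrt n)$ with two queries per agent, and recent work has identified the best distortion of randomized mechanisms up to a constant factor. We determine it up to a factor of $1+o(1)$. Uniformly over the number $\lambda\ge1$ of adaptive queries per agent, it is
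\[
(1+o(1))\max_{0\le q\le 1}\frac{1}{q+(1-q)\,n^{-q/\lambda}}.
\]
For two queries this equals $(\frac12+o(1))\ln n/\ln\ln n$. When $\lambda=o(\log n)$, the same answer holds for Two-Sided Matching and General Graph Matching.

We also improve on $O(\sqrt n)$ while keeping the queries \emph{non-adaptive}, as they are in the original mechanism. One random query per agent gives distortion $O(n^{1/3})$. For deterministic non-adaptive mechanisms, the best distortion is $\Theta(\sqrt n)$ with three queries, $\Theta(n^{2/5})$ with four or five, $\Theta(n^{3/8})$ with six, and $\Omega(n^{1/4})$ with any constant number. This confirms the conjecture that deterministic mechanisms need adaptivity to reach $O(n^{1/\lambda})$ for any constant $\lambda\ge3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A ranking tells us which of two options an agent prefers, but not by how much. The \emph{distortion} \cite{PR06} measures how much social welfare is lost when decisions are based on such partial information; see the survey \cite{survey}. A basic test case is \emph{One-Sided Matching}, in which each of $n$ agents must receive one of $n$ items. Amanatidis, Birmpas, Filos-Ratsikas and Voudouris \cite{peeking,few} proposed to supplement the rankings with a small number $\lambda$ of \emph{value queries} per agent. They showed that deterministic matching mechanisms have distortion $\Omega(n^{1/\lambda})$ for constant $\lambda$. In \cite{twice} they matched this bound for $\lambda=2$, with a mechanism of distortion $O(\sqrt n)$ that needs no normalization of the values.

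That theorem has since been extended. Ebadian and Shah \cite{ES25} obtained distortion $O(\lambda n^{1/\lambda})$ with $\lambda$ queries. Amanatidis, Filos-Ratsikas and Voudouris \cite{AFV26} reduced this to $2+(n-2)^{1/\lambda}$. They also proved that the best \emph{randomized} mechanisms have distortion $\Theta(x/\log(1+x))$, where $x=(\ln n)/\lambda$. Their randomized upper bound is $10\rho$ for $\lambda=1$ and $3\rho$ for $\lambda\ge2$, where $\rho\ln\rho=\ln n/\max\{1,\lambda-1\}$.

Two matters are left unsettled. First, the randomized bounds are tight only up to a constant factor. They do not separate one query from two, and for logarithmically many queries they say only that the distortion is some constant. Second, all these improvements choose their queries in response to earlier answers. The mechanism of \cite{twice} fixes its queries as soon as it sees the rankings, so it can put them to all agents at once. Its authors conjectured that adaptivity is required to reach $O(n^{1/\lambda})$ for $\lambda\ge3$. We therefore ask:
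\begin{quote}
\emph{Precisely how small can the distortion be with $\lambda$ queries per agent, and how much of this is due to adaptivity?}
\end{quote}

\subsection{Results and Technical Overview}

Our main result (Theorem~\ref{thm:main}) is that the best distortion of randomized adaptive mechanisms for One-Sided Matching is $(1+o(1))\,\Phi((\ln n)/\lambda)$ as $n\to\infty$, uniformly in $\lambda\ge1$, where
\begin{equation}\label{eq:Phi}
\Phi(x)=\max_{0\le q\le1}\frac1{q+(1-q)e^{-qx}}.
\end{equation}
For constant $\lambda$ this is $(1/\lambda+o(1))\ln n/\ln\ln n$. The leading constant of \cite{AFV26} thus drops from $3$ to the optimal $1/2$ for two queries, and from $10$ to the optimal $1$ for one query. At the other end, any fixed distortion $\alpha>1$ takes $(1+o(1))\ln n/\Phi^{-1}(\alpha)$ queries per agent. For $\alpha=2$ this is about $0.24\ln n$.

We start from the randomly shifted, decreasing thresholds of \cite{AFV26}, and attach prices to the items. For an agent and her optimal item, we show that if the thresholds ``catch'' the agent with probability $q$, then in all other outcomes the price of the item reaches about an $e^{-qx}$ fraction of her value. These are the two terms in \eqref{eq:Phi}. When $x$ is large the first term dominates, and it is enough to match agents greedily. When $x$ is bounded both terms must be collected in full. We do this by admitting the agents who meet a threshold to an ascending auction, which we show can be run with a \emph{constant} number of further queries per agent.

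For $\lambda=o(\log n)$, the same asymptotic formula holds for Two-Sided Matching and General Graph Matching. In this range the upper bound also extends, up to a constant factor, to all the graph problems of \cite{twice}.

\paragraph{Results for non-adaptive mechanisms.}
We give a deterministic non-adaptive mechanism with $2r$ queries per agent and distortion at most $6n^{r/(3r-1)}$. For $r=1$ it is the mechanism of \cite{twice}. Asking each agent just one of these queries, chosen at random, gives distortion $O(n^{1/3})$ for a suitable $r$. To our knowledge, these are the first non-adaptive bounds below $\sqrt n$ with a constant number of queries. Together with our lower bounds, we obtain the following picture for deterministic mechanisms.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
Queries per agent & $2$ & $3$ & $4$ & $5$ & $6$ & constant $\lambda\ge7$\\
\midrule
Exponent of $n$, adaptive \cite{few,ES25} & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/6$ & $1/\lambda$\\
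Exponent of $n$, non-adaptive & $1/2$ \cite{twice} & $1/2$ & $2/5$ & $2/5$ & $3/8$ & at least $1/4$\\
\bottomrule
\end{tabular}
\end{center}

This proves the conjecture of \cite{twice} for One-Sided Matching. Randomization does not remove the need for adaptivity: every non-adaptive mechanism has distortion $\Omega(n^{1/11}/\lambda)$. Our non-adaptive bounds do not match for $\lambda\ge7$ or for randomized mechanisms.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:graphs} treats other graph problems, and Section~\ref{sec:nonadaptive} treats non-adaptive mechanisms. Section~\ref{sec:open} lists what remains open.

\subsection{Additional Related Work}

The closest work is \cite{AFV26}. Besides the shifted thresholds, we take from it the comparison with an execution in which one agent is absent, and the use of a sample to set the scale. Our adaptive lower bound uses geometrically growing blocks of items, as do \cite{few,AFV26}, tuned so that no constant is lost. Ascending auctions for matching go back to \cite{DGS86,Ber88}, and multiplicative price increments are used in \cite{ZH23}.

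Threshold queries for matching are studied in \cite{MML21,LV24}, value queries for stable matching in \cite{FK26}, and non-adaptive value queries for voting with normalized values in \cite{BKP26}. Our non-adaptive lower bounds hide the useful items among others on which the agents collide. This idea is familiar from simultaneous communication \cite{DNO14}, where the rankings are not public. The set systems in Section~\ref{sec:nonadaptive} correspond to covers of a transitive tournament by directed cuts, and the same ratios arise in work on directed cuts of acyclic digraphs \cite{ABGLS07,AGGYZ24}. Our proofs do not depend on the results of these papers.

\section{Preliminaries on Matching, Queries, and Distortion}\label{sec:prelim}

There are $n\ge2$ agents and $n$ items. Agent $i$ has a value $v_{i,j}\ge0$ for item $j$, and a strict ranking $\succ_i$ such that $j\succ_i j'$ implies $v_{i,j}\ge v_{i,j'}$. We write $j\succeq_i j'$ if $j\succ_i j'$ or $j=j'$. Values are not normalized. The welfare of a matching $Y$ is $\SW(Y)=\sum_i v_{i,Y(i)}$. Throughout, $X$ is an optimal perfect matching and $\OPT=\SW(X)$.

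A \emph{$\lambda$-query mechanism} is given the rankings, queries at most $\lambda$ values of each agent in every execution, and returns a matching. It may be randomized, and a query may depend on all earlier answers. The mechanism is \emph{non-adaptive} if its queries depend only on the rankings and its random bits.

\begin{definition}
The \emph{distortion} of a mechanism is the least $\alpha\in[1,\infty]$ such that its output $Y$ satisfies $\OPT\le\alpha\,\E[\SW(Y)]$ on every instance with $n$ agents. We write $\dist^*(n,\lambda)$ for the infimum of the distortion over all $\lambda$-query mechanisms.
\end{definition}

Each of our mechanisms ends by treating all unrevealed values as zero and returning a maximum-weight matching. We omit this step from the descriptions and write $\ALG$ for the revealed weight of that matching. Thus $\SW(Y)\ge\ALG$, and $\ALG$ is at least the welfare of any partial matching made of queried pairs. Our lower bounds allow any output rule.

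\section{Asymptotically Optimal Randomized Mechanisms}\label{sec:main}

In this section and the next, $x=(\ln n)/\lambda$.

\begin{theorem}\label{thm:main}
As $n\to\infty$, we have $\dist^*(n,\lambda)=(1+o(1))\,\Phi(x)$, uniformly over all integers $\lambda\ge1$. In particular, $\dist^*(n,2)=(\frac12+o(1))\ln n/\ln\ln n$.
\end{theorem}

We first record some properties of $\Phi$. It is continuous on $[0,\infty)$ and $\Phi(0)=1$. For $x>0$ the maximum in \eqref{eq:Phi} is attained at some $q\in(0,1)$, so $\Phi$ is strictly increasing. For $x>e$, let
\[
\beta=\frac1{\ln x}\qquad\text{and}\qquad q_0=\frac{\ln x-2\ln\ln x}{x}>0 .
\]
Since $\beta<1$ and $\beta e^{-q_0x}=(\ln x)/x\ge q_0$, every $q\in[0,1]$ satisfies
\begin{equation}\label{eq:q0}
q+\beta(1-q)e^{-qx}\ \ge\ \max\{q,\beta e^{-qx}\}\ \ge\ q_0 .
\end{equation}
Hence $1/\Phi(x)\ge q_0$. The choice $q=(\ln x)/x$ gives $1/\Phi(x)\le(1+\ln x)/x$. So $\Phi(x)\sim x/\ln x$ as $x\to\infty$.

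\subsection{The Descending Clock}

Both of our mechanisms use the following procedure, which we call the \emph{clock}. It takes a set of participating agents, a scale $B>0$, a spacing $z>0$, a margin $\kappa\ge1$, and an integer $h\ge1$. Let $\theta=Be^{-zh}$.

Every item $j$ has a price $p_j$, initially $0$. Every participant $i$ independently draws $U_i$ uniformly from $[0,1)$ and gets the $h$ thresholds
\[
Be^{-z(\ell+U_i)},\qquad \ell=0,\dots,h-1 .
\]
The clock visits the thresholds of all participants in decreasing order, breaking ties by index. At a threshold $\tau$, the items priced below $\tau$ are \emph{on offer}. The owner of $\tau$ is \emph{tested}, unless she has already passed a test. This means that she is queried about her favorite item on offer, and she \emph{passes} if the answer is at least $\kappa\tau$. If nothing is on offer, she fails.

A failed test has no effect. A pass triggers a deterministic \emph{response}, which is specified by the mechanism. The response involves only agents who have already passed, and it never lowers a price.

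\begin{definition}
Agent $i$ is \emph{caught} for item $j$ if she passes at a threshold $\tau$ at which $j$ is on offer and $v_{i,j}<\kappa e^z\tau$.
\end{definition}

\begin{lemma}\label{lem:clock}
Let $i$ be a participant and $j$ an item with $v_{i,j}\le B$. Fix the shifts of all other participants, and let $q$ be the probability over $U_i$ that $i$ is caught for $j$. Then, almost surely, either $i$ is caught for $j$ or the final price of $j$ satisfies
\[
p_j+\theta\ge e^{-qz}\,v_{i,j}/\kappa .
\]
\end{lemma}

\begin{proof}
Let $v=v_{i,j}/\kappa$. Consider the \emph{virtual} execution in which $i$ is never tested. It does not depend on $U_i$, and the real execution agrees with it until $i$ passes. Let $\pi(\tau)$ be the virtual price of $j$ after all thresholds larger than $\tau$ have been processed, responses included. This is a non-increasing step function with $\pi(B)=0$. Define
\[
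y=\inf\{\tau\ge\theta:\pi(\tau)<\tau\}\in[\theta,B].
\]
Then $\pi(\tau)<\tau$ for all $\tau>y$. If $y>\theta$, letting $\tau$ increase to $y$ shows that the virtual price is at least $y$ once all thresholds of size at least $y$ have been processed. Almost surely, no threshold of $i$ equals $y$ or a threshold of another agent, and we assume this.

Suppose that $i$ passes at some $\tau>y$. Then $j$ is on offer at $\tau$. If we had $e^z\tau\le v$, then $e^z\tau\le B$ would be an earlier threshold of $i$ at which $j$ was on offer, and she would have passed there. So $v<e^z\tau$, and $i$ is caught.

Consequently, if $i$ is not caught, the two executions agree on all thresholds of size at least $y$. In that case either $y=\theta$ or the final price is at least $y$, so $p_j+\theta\ge y$.

It remains to show that $y\ge e^{-qz}v$ when $q<1$. This is clear if $y\ge v$, so let $y<v$. If $i$ has a threshold in $(y,v]$, then she passes there or earlier, and so she is caught. Since $(y,v]\subseteq(\theta,B]$, she has such a threshold with probability $\min\{1,\ln(v/y)/z\}$. As $q<1$, we get $q\ge\ln(v/y)/z$.
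\end{proof}

\subsection{The Mechanism for Few Queries}

Spending one query of every agent on finding the scale would waste half of the budget when $\lambda=2$. We use a vanishing fraction of the agents instead.

\begin{mechanism}[\textsc{Clock-Greedy}, for $x>e$]\label{mech:greedy}\leavevmode
\begin{enumerate}
\item Make each agent a \emph{scout} independently with probability $\beta=1/\ln x$, and query every scout about her favorite item. Let $B$ be the largest answer, or $0$ if there are no scouts.
\item If $B>0$, run the clock on the remaining agents with $z=x$, $\kappa=1$ and $h=\lambda$. When an agent passes at $\tau$, give her the item she was asked about and set its price to $\tau$.
\end{enumerate}
\end{mechanism}

This is a $\lambda$-query mechanism. Since the thresholds decrease, an item that has been given away is never on offer again.

\begin{theorem}\label{thm:greedy}
For $x>e$, \textsc{Clock-Greedy} has distortion at most
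\[
\frac1{1-\beta}\left(\frac{1+2\beta}{q_0}+\frac1\beta\right),
\]
which is $(1+o(1))\,x/\ln x$ as $x\to\infty$.
\end{theorem}

\begin{proof}
Fix the scouts, and let $W$ be the sum of $v_{i,X(i)}$ over the non-scouts $i$ with $v_{i,X(i)}\le B$. Suppose $B>0$. Let $g_i$ be the value of $i$ for the item she receives from the clock, or $0$ if she receives none. If $i$ is caught for $X(i)$, then $g_i\ge v_{i,X(i)}$. Hence Lemma~\ref{lem:clock} and \eqref{eq:q0} give, for every agent counted in $W$,
\[
\E\big[g_i+\beta(p_{X(i)}+\theta)\big]\ge q_0\,v_{i,X(i)} .
\]
In every execution $\sum_jp_j\le\sum_ig_i\le\ALG$ and $n\theta=B\le\ALG$. Summing over the agents and averaging over the scouts, we get
\begin{equation}\label{eq:W}
q_0\,\E[W]\le(1+2\beta)\,\E[\ALG].
\end{equation}
Outcomes with $B=0$ cause no difficulty here, since they have $W=0$.

Now number the agents so that their values for their favorite items satisfy $t_1\ge\dots\ge t_n$. Then $\E[B]=\sum_i\beta(1-\beta)^{i-1}t_i$. If $v_{i,X(i)}>B$, none of the agents $1,\dots,i$ is a scout. The expected contribution of all such agents to $\OPT$ is therefore at most $\sum_i(1-\beta)^it_i\le\E[B]/\beta$. The expected contribution of the scouts is $\beta\,\OPT$. Thus
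\[
\E[W]\ge(1-\beta)\,\OPT-\E[\ALG]/\beta ,
\]
and the bound follows from \eqref{eq:W}.
\end{proof}

\subsection{The Mechanism for Logarithmically Many Queries}

The proof above uses the welfare of the greedy matching twice, once for the values $g_i$ and once for the prices. When $x$ is bounded, this costs a constant factor. An auction avoids the loss, because it splits the welfare into prices and surpluses. To keep the auction cheap, we limit both the range of prices that an agent explores and the number of her bids.

For $\eps\in(0,1/2]$ and an integer $h\ge1$, let
\[
z=\frac{\ln(n/\eps)}h,\qquad R=\lceil 2e^z/\eps^3\rceil,\qquad T=\lceil 2e^z/\eps^5\rceil .
\]

\begin{mechanism}[\textsc{Clock-Auction}]\label{mech:auction}
Query every agent about her favorite item, and let $B$ be the largest answer. If $B>0$, run the clock on all agents with parameters $z$, $h$ and $\kappa=1+\eps$. When agent $i$ passes, at threshold $\tau_i$, set $\eta_i=\eps^3\tau_i$ and give her a \emph{turn}. A turn of agent $i$ proceeds as follows.
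\begin{enumerate}
\item If $i$ has already made $T$ bids, she retires and the turn ends.
\item For each $\ell\in\{1,\dots,R\}$, query $i$ about her favorite item of price below $\ell\eta_i$, if there is one.
\item Among all items that $i$ has been queried about so far, let $j$ maximize $s=v_{i,j}-p_j$, breaking ties by index. If $s<\eta_i$, she retires and the turn ends.
\item Otherwise $i$ \emph{bids}: she becomes the holder of $j$, and $p_j$ increases by $\eps s$. The previous holder of $j$, if any, loses it and takes a turn.
\end{enumerate}
The clock resumes when this chain of turns ends.
\end{mechanism}

An agent holds no item when her turn starts, and she reaches Step~2 at most $T$ times. So every chain ends, and each agent answers at most $1+h+RT$ queries.

At the end of the execution, let $u_i=v_{i,j}-p_j$ if $i$ holds item $j$, and let $u_i=0$ if she holds nothing. Let $\delta_i$ be the total price increase caused by the bids of $i$. The price of an item changes only when the item changes hands. So a holder has $u_i=(1-\eps)s\ge0$, where $s$ is taken from her last turn. Every item of positive price has a holder. Therefore
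\begin{equation}\label{eq:split}
\sum_iu_i+\sum_jp_j\le\ALG\qquad\text{and}\qquad\sum_i\delta_i=\sum_jp_j .
\end{equation}

\begin{lemma}\label{lem:auction}
If $i$ is caught for $j$, then at the end $v_{i,j}\le p_j+(1+2\eps)u_i+2\eps\delta_i$.
\end{lemma}

\begin{proof}
Since $i$ is caught, $v_{i,j}<2e^z\tau_i\le R\eta_i$. At her first turn, the item on which she passed has value at least $(1+\eps)\tau_i$ and price below $\tau_i$. So she bids, with $s>\eps\tau_i$. This gives $\delta_i\ge\eps^2\tau_i$, that is, $\eta_i\le\eps\delta_i$.

Each of her bids raises a price by at least $\eps\eta_i$. If she made $T$ bids, then $\eps\delta_i\ge T\eps^5\tau_i\ge2e^z\tau_i>v_{i,j}$, and we are done.

Otherwise she reached Step~3 in her last turn. Let $p'$ denote the prices at the start of that turn, so that $p'_j\le p_j$. If $p'_j\ge R\eta_i$, then $p_j>v_{i,j}$. If not, choose $\ell\le R$ with $(\ell-1)\eta_i\le p'_j<\ell\eta_i$. The $\ell$-th query of Step~2 was about an item of value at least $v_{i,j}$ and price below $p'_j+\eta_i$. Hence
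\[
v_{i,j}\le p_j+s+\eta_i .
\]
If she retired in this turn, then $s<\eta_i$. If she bid, then she kept the item until the end, and $s=u_i/(1-\eps)\le(1+2\eps)u_i$. In both cases the lemma follows from $\eta_i\le\eps\delta_i$.
\end{proof}

\begin{theorem}\label{thm:auction}
\textsc{Clock-Auction} makes at most $1+h+RT$ queries per agent and has distortion at most $(1+\eps)(1+3\eps)\,\Phi(z)$.
\end{theorem}

\begin{proof}
We may assume $B>0$. Let $Z_i=p_{X(i)}+\theta+(1+2\eps)u_i+2\eps\delta_i$. Fix the shifts of the agents other than $i$, and let $q$ be the probability that $i$ is caught for $X(i)$. If she is caught, then $Z_i\ge v_{i,X(i)}$ by Lemma~\ref{lem:auction}. If not, then almost surely $Z_i\ge e^{-qz}v_{i,X(i)}/(1+\eps)$ by Lemma~\ref{lem:clock}. Since $q+(1-q)e^{-qz}\ge1/\Phi(z)$ whatever the value of $q$,
\[
\E[Z_i]\ge\frac{v_{i,X(i)}}{(1+\eps)\,\Phi(z)} .
\]
On the other hand, \eqref{eq:split} and $n\theta=\eps B\le\eps\,\ALG$ give $\sum_iZ_i\le(1+3\eps)\,\ALG$. Summing over the agents completes the proof.
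\end{proof}

\subsection{A Matching Lower Bound}

The next bound holds even if the mechanism may distribute its queries unevenly among the agents.

\begin{theorem}\label{thm:lower}
Let $D=D(n)>1$ be bounded away from $1$, with $\ln D=o(\ln n)$, and let $\lambda=\lambda(n)\ge1$. If a mechanism makes at most $\lambda n$ queries in expectation on every instance, then its distortion $\alpha$ satisfies
\[
\frac1\alpha\le(1+o(1))\left(\frac1D+\Big(1-\frac1D\Big)\frac{\ln D}{x}\right).
\]
\end{theorem}

\begin{proof}
Let $a=\ln n$ and $L=\lfloor\log_D(n/a^2)\rfloor=(1+o(1))\ln n/\ln D$. For $\ell=1,\dots,L$, create a block of $\lceil aD^\ell\rceil$ items. The blocks contain $m\le2aD^{L+1}/(D-1)=o(n)$ items in total. All agents have the same ranking, which lists the blocks in order and then the remaining items.

Each agent independently has type $\ell\in\{1,\dots,L\}$ with probability $aD^\ell/n$, and type $0$ with the remaining probability $\pi_0\ge1-m/n$. Her value for an item of block $\ell$ is $D^{-\ell}$, plus a \emph{bonus} of $(D-1)D^{-\ell}$ if her type is $\ell$. Items outside the blocks are worth $0$. The bonus raises block $\ell$ exactly to the value of block $\ell-1$, so the values are consistent with the ranking.

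The number $N_\ell$ of agents of type $\ell$ has mean $\mu=aD^\ell$ and variance at most $\mu$. Thus $\E[\min\{N_\ell,\mu\}]\ge\mu-\sqrt\mu\ge(1-a^{-1/2})\mu$. Matching these agents to block $\ell$, for every $\ell$, gives
\begin{equation}\label{eq:optlb}
\E[\OPT]\ge(1-a^{-1/2})\,aDL .
\end{equation}

Without the bonuses, any matching has welfare at most $(a+1)L$. To bound the bonuses, say that agent $i$ \emph{touches} a block if she is queried about, or matched to, one of its items. Let $C_i$ be the number of blocks she touches, so that $\sum_i\E[C_i]\le\lambda n+m$.

Fix the random bits of the mechanism and the types of the other agents. If $i$ does not touch block $\ell$ when her type is $0$, then changing her type to $\ell$ leaves the execution unchanged, and she collects no bonus. For every $\ell\ge1$, the probability of type $\ell$ times its bonus is $a(D-1)/n$. So the expected bonus of $i$ is at most
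\[
\frac{a(D-1)}n\,\E[C_i\mid i\text{ has type }0]\le\frac{a(D-1)}{n\pi_0}\,\E[C_i].
\]
The expected welfare of the mechanism is therefore at most $(a+1)L+a(D-1)(\lambda+m/n)/\pi_0$. It is also at least $\E[\OPT]/\alpha$. The theorem follows from \eqref{eq:optlb} and $\lambda/L=(1+o(1))(\ln D)/x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, it suffices to show that $\dist^*(n,\lambda)/\Phi(x)\to1$ along every sequence with $n\to\infty$ and $x\to x_0\in[0,\infty]$.

Suppose $x_0=\infty$. Theorem~\ref{thm:greedy} gives the upper bound $(1+o(1))x/\ln x$. Theorem~\ref{thm:lower} with $D=x\le\ln n$ gives the same lower bound. Recall that $\Phi(x)\sim x/\ln x$.

Suppose $x_0<\infty$, so that $\lambda\to\infty$. Fix $\eps$, and use \textsc{Clock-Auction} with $h=\lambda-\lceil\sqrt\lambda\rceil$. Then $z\to x_0$, so $RT$ stays bounded and eventually $1+h+RT\le\lambda$. As $\eps$ is arbitrary, Theorem~\ref{thm:auction} gives $\limsup\dist^*(n,\lambda)\le\Phi(x_0)$.

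If $x_0=0$, the lower bound of $1$ is trivial. Otherwise, let $q\in(0,1)$ attain the maximum defining $\Phi(x_0)$, and apply Theorem~\ref{thm:lower} with $D=e^{qx_0}$. Its right-hand side tends to $e^{-qx_0}+(1-e^{-qx_0})q=1/\Phi(x_0)$.
\end{proof}

\section{Further Graph Problems}\label{sec:graphs}

Let the $n$ agents now be the nodes of a known graph. Each agent has values for her neighbors and ranks them, and the edge $\{i,j\}$ has weight $v_{i,j}+v_{j,i}$. \emph{General Graph Matching} asks for a matching of maximum weight, and \emph{Two-Sided Matching} is its bipartite case.

\emph{Ordinal-$k$-Max-on-Graphs} \cite{twice} asks for a heaviest member of a given family $\mathcal F$ of subgraphs. Members of $\mathcal F$ have maximum degree at most $k$, and every matching with at most $\lfloor n/(3k)\rfloor$ edges lies in some member. Examples include $k$-matchings, clique packing, and constrained resource allocation.

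\begin{theorem}\label{thm:graphs}
Let $1\le\lambda=o(\log n)$. For Two-Sided Matching and General Graph Matching, the best distortion of randomized $\lambda$-query mechanisms is $(1+o(1))\,x/\ln x$. For Ordinal-$k$-Max-on-Graphs with constant $k$, it is $O(x/\ln x)$.
\end{theorem}

\begin{proof}
Both matching problems contain One-Sided Matching with $\lfloor n/2\rfloor$ agents, which gives the lower bound.

For the upper bound, run \textsc{Clock-Greedy} with neighbors in place of items. An isolated node has $t_i=0$. Only unmatched non-scouts are tested, each about her favorite unmatched neighbor, who may be a scout. After a pass at $\tau$, the two nodes are matched and both get price $\tau$. Let $g_i$ be the answer with which $i$ passed, or $0$ if she never did.

For neighbors $i$ and $j$, the condition $\max\{p_i,p_j\}<\tau$ at a threshold $\tau$ says exactly that both are unmatched. The proof of Lemma~\ref{lem:clock} therefore applies with $\max\{p_i,p_j\}$ in place of $p_j$. In its virtual execution, $i$ is never tested but can be chosen by others. Summing over the nodes matched by an optimal matching $X$,
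\[
\sum_i\max\{p_i,p_{X(i)}\}\le2\sum_jp_j\le4\sum_ig_i\le4\,\ALG .
\]
So \eqref{eq:W} holds with $1+5\beta$ in place of $1+2\beta$, and the rest of the proof of Theorem~\ref{thm:greedy} is unchanged.

For the last claim, let $n\ge3k$ and compute a matching as above. Keep its $\lfloor n/(3k)\rfloor\ge n/(6k)$ edges of largest revealed weight, or all its edges if there are fewer, and extend them to a member of $\mathcal F$. A matching has at most $n/2$ edges, so we retain weight at least $\ALG/(3k)$. By greedy edge coloring, every member of $\mathcal F$ is a union of at most $2k$ matchings. The distortion thus grows by a factor of at most $6k^2$.
\end{proof}

\section{Towards Tight Bounds for Non-Adaptive Mechanisms}\label{sec:nonadaptive}

We return to One-Sided Matching and now require all queries to be fixed in advance.

\subsection{Lower Bounds}

Both lower bounds use the same rankings. Take sets $S_1,\dots,S_K\subseteq[d]=\{1,\dots,d\}$ and an integer $b\ge2$. Each \emph{point} $a\in[b]^d$ is represented by several agents, its \emph{copies}. The items are the pairs $(t,a|_{S_t})$, where $a|_{S_t}$ is the restriction of $a$ to the coordinates in $S_t$. The ranking of every copy of $a$ begins with
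\[
(1,a|_{S_1})\succ(2,a|_{S_2})\succ\dots\succ(K,a|_{S_K})
\]
and continues arbitrarily. We pad the instance to size $n$ with agents and items for which all values are zero.

A \emph{$t$-cube} is a set of $b^{|S_t|}$ points obtained by fixing the coordinates outside $S_t$. For each $t$, the $t$-cubes partition the points. The points of a $t$-cube have pairwise distinct items at position $t$. At a position $s<t$, they share only $b^{|S_t|-|S_t\setminus S_s|}$ items.

\begin{theorem}\label{thm:detlb}
Deterministic non-adaptive $\lambda$-query mechanisms have distortion $\Omega(\sqrt n)$ for $\lambda\le3$, $\Omega(n^{2/5})$ for $\lambda\le5$, $\Omega(n^{3/8})$ for $\lambda\le6$, and $\Omega(n^{1/4})$ for every constant $\lambda$.
\end{theorem}

\begin{proof}
Let $K=\lambda+1$, and suppose that $|S_t\setminus S_s|\ge g$ for all $s<t$. We show that the distortion is $\Omega(n^{g/d})$ for fixed $K$ and $d$. Use $K+1$ copies of each point and $b=\lfloor(n/(K+1))^{1/d}\rfloor$.

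Every copy has an unqueried position among her first $K$. So every point has two copies with a common unqueried position. Some position $t$ plays this role for at least a $1/K$ fraction of all points, and hence for a set $G$ of at least $b^{|S_t|}/K$ points in one $t$-cube. For each point of $G$, call these two copies \emph{active}.

Give the active agents value $1$ for their first $t-1$ items, and set all other values to $0$. Let $Y$ be the output of the mechanism. For each point of $G$, at least one active copy does not receive her $t$-th item in $Y$. Choose one such copy and raise her value for that item to $1$. No answer changes, so the output is still $Y$. Now
\[
\OPT\ge b^{|S_t|}/K\qquad\text{and}\qquad\SW(Y)\le K\,b^{|S_t|-g},
\]
so the distortion is at least $b^g/K^2$.

The following families give the first three bounds. We write each set as a string of its elements.
\begin{center}
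\begin{tabular}{cccl}
\toprule
$\lambda$ & $d$ & $g$ & $S_1,\dots,S_K$\\
\midrule
$3$ & $2$ & $1$ & $\emptyset,\ 1,\ 2,\ 12$\\
$5$ & $5$ & $2$ & $\emptyset,\ 12,\ 34,\ 135,\ 245,\ 12345$\\
$6$ & $8$ & $3$ & $\emptyset,\ 123,\ 456,\ 1578,\ 23568,\ 13467,\ 12345678$\\
\bottomrule
\end{tabular}
\end{center}
For the last bound, index $d=2^K$ coordinates by the subsets of $[K]$, and let $S_t$ consist of the subsets that contain $t$. Then $g=d/4$.
\end{proof}

\begin{theorem}\label{thm:randlb}
For every $\lambda\ge1$, randomized non-adaptive $\lambda$-query mechanisms have distortion $\Omega(n^{1/11}/\lambda)$.
\end{theorem}

\begin{proof}
Let $h$ be the largest integer with $4^h(4/3)^{h/2}\le n$, and let $K=\lfloor(4/3)^{h/2}\rfloor$. Since $\ln(4/3)/\ln(64/3)>1/11$, we have $K=\Omega(n^{1/11})$. Take $b=2$, $d=2h$, and $K$ copies of each point.

Split the coordinates into $h$ pairs. If every $S_t$ independently takes one uniformly random coordinate from each pair, then $\E[2^{-|S_t\setminus S_s|}]=(3/4)^h\le K^{-2}$ for $s\ne t$. So we can fix sets of size $h$ with
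\begin{equation}\label{eq:code}
\sum_{1\le s<t\le K}2^{-|S_t\setminus S_s|}\le1 .
\end{equation}

Choose uniformly a position $t\in[K]$, then a $t$-cube, and then, independently for each point of the cube, one \emph{special} copy. All copies of points in the cube have value $1$ for their first $t-1$ items. Special copies also have value $1$ for their $t$-th item. All other values are $0$. Then $\OPT\ge2^h$.

Fix the random bits of the mechanism, and hence its queries. Its welfare has three sources.
\begin{itemize}
\item \emph{Items at positions before $t$.} By \eqref{eq:code}, they contribute at most $2^h/K$ in expectation.
\item \emph{Special copies queried at position $t$.} Given $t$, each of the $K4^h$ copies is special with probability $2^{-h}/K$. Each is queried at no more than $\lambda$ of the $K$ positions. So these copies contribute at most $\lambda2^h/K$ in expectation.
\item \emph{Special copies not queried at position $t$.} Fix $t$, the cube, and the special copies of all its points but one. All choices of an unqueried special copy for the remaining point produce the same answers, and hence the same output. That output gives the $t$-th item of the point to at most one of its $K$ copies. So this source contributes at most $2^h/K$ in expectation.
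\end{itemize}
The distortion is therefore at least $K/(\lambda+2)$.
\end{proof}

\subsection{Nested Serial Dictatorships}

For a set $G$ of agents and a real $c\ge1$, let $\mathrm{SD}(G,c)$ be the following many-to-one assignment. Each item comes in $\lceil c\rceil\le2c$ units, and the agents of $G$ take their favorite remaining unit one after another. If an agent prefers $X(i)$ to the item she takes, then $X(i)$ has run out. At most $|G|/c$ items run out, so
\begin{equation}\label{eq:sd}
\text{at most $|G|/c$ agents $i\in G$ prefer $X(i)$ to their item in $\mathrm{SD}(G,c)$.}
\end{equation}
This procedure and this observation, for $c=\sqrt n$, are from \cite{twice}. We apply the procedure a second time, separately within each group of agents who took the same item.

For an integer $r\ge1$, let $w=n^{1/(3r-1)}$, $\Delta=w^r$, and $c_t=w^{2r-1-t}$.

\begin{mechanism}[\textsc{Nested-SD}]\label{mech:nested}\leavevmode
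\begin{enumerate}
\item For $t=0,\dots,r-1$, let $A_t=\mathrm{SD}([n],c_t)$. A \emph{class} of $A_t$ is the set of agents assigned to one item.
\item For $t=0,\dots,r-2$, let $A'_t$ be the union of the assignments $\mathrm{SD}(G,c_t/\Delta)$ over the classes $G$ of $A_t$.
\item The \emph{list} of agent $i$ has $2r$ entries: her favorite item, the items $A_t(i)$, and the items $A'_t(i)$. Query every agent about every entry of her list.
\end{enumerate}
\end{mechanism}

\begin{lemma}\label{lem:hall}
Every agent $i$ can be assigned an item $f(i)\succeq_iX(i)$ from her list so that no item is assigned to more than $6\Delta$ agents.
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the set of items $j\succeq_iX(i)$ in the list of $i$. It contains her favorite item, so it is nonempty. We show that, for every nonempty set $J$ of items, at most $5\Delta|J|$ agents have $\Gamma_i\subseteq J$. The lemma then follows from Hall's theorem, applied with $\lceil5\Delta\rceil\le6\Delta$ units of each item.

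Let $t$ be the largest index in $\{0,\dots,r-1\}$ with $w^t\le|J|$. By \eqref{eq:sd}, at most $n/c_t=\Delta w^t\le\Delta|J|$ agents prefer $X(i)$ to $A_t(i)$. Every other agent with $\Gamma_i\subseteq J$ has $A_t(i)\in J$, and so belongs to one of at most $|J|$ classes. It suffices to show that each class contains at most $4\Delta$ such agents.

A class has at most $2c_t$ members. If $t=r-1$, this is $2\Delta$. Otherwise $|J|<w^{t+1}$. By \eqref{eq:sd}, at most $2\Delta$ members of the class prefer $X(i)$ to $A'_t(i)$. Every other member with $\Gamma_i\subseteq J$ has $A'_t(i)\in J$, and the number of these is at most
\[
|J|\cdot\frac{2c_t}\Delta\le 2w^{t+1}w^{r-1-t}=2\Delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nested}
\textsc{Nested-SD} is deterministic and non-adaptive, makes at most $2r$ queries per agent, and has distortion at most $6n^{r/(3r-1)}$. If instead each agent is queried about one independent, uniformly random entry of her list, the distortion is at most $6n^{r/(3r-1)}+2r$. For $r=\lceil\ln n\rceil$, both bounds are $O(n^{1/3})$.
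\end{theorem}

\begin{proof}
Take $f$ from Lemma~\ref{lem:hall}, so that $\sum_iv_{i,f(i)}\ge\OPT$. Give each item $j$ in the image of $f$ to the agent in $f^{-1}(j)$ who values it most. This is a matching of queried pairs, so $\ALG\ge\OPT/(6\Delta)$.

For the randomized version, mark in the list of each agent $i$ one entry equal to $f(i)$. Call $i$ \emph{lucky} if that entry is drawn. Let $N_i$ be the number of lucky agents $i'\ne i$ with $f(i')=f(i)$. Then $N_i$ is independent of the draw of $i$, and $\E[N_i]\le6\Delta/(2r)$. Give each item to the lucky agent assigned to it who values it most, if there is one. A maximum is at least an average, so by Jensen's inequality
\[
\E[\ALG]\ge\sum_i\frac{v_{i,f(i)}}{2r}\,\E\Big[\frac1{1+N_i}\Big]\ge\frac{\OPT}{2r+6\Delta}.
\]
Finally, $\Delta=n^{1/3}\cdot n^{1/(9r-3)}$, and the second factor is bounded when $r\ge\ln n$.
\end{proof}

Taking $r=1,2,3$ shows that the first three bounds of Theorem~\ref{thm:detlb} are tight for $\lambda\in\{2,3\}$, $\lambda\in\{4,5\}$ and $\lambda=6$, respectively.

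\section{Conclusion and Open Problems}\label{sec:open}

We determined the best randomized distortion of One-Sided Matching up to a factor of $1+o(1)$, for every number of adaptive queries. We also showed that a constant number of non-adaptive queries can beat $\sqrt n$ by a polynomial factor, although the distortion then remains polynomial in $n$.

Several gaps remain. As the constant $\lambda$ grows, the best exponent for deterministic non-adaptive mechanisms tends to a limit between $1/4$ and $1/3$, and we do not know its value. For randomized non-adaptive mechanisms with a constant number of queries, the exponent lies between $1/11$ and $1/3$. Finally, our auction relies on only one side of the market having values. The exact curve for Two-Sided Matching and General Graph Matching with $\lambda=\Theta(\log n)$ is left open.

\end{document}
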